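# Debate Is an Asymptotically Optimal Fixed Workflow for Finding Rare but Stable Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-agent debate can recover a correct answer that a language model rarely generates, provided that the model abandons it less readily than its rivals. We determine how many calls this takes, and whether any other design takes fewer, in the retain-or-redraw model of Anonymous (2027). Suppose that a fresh answer is correct with probability $\eta\to0$, and that revision redraws correct and incorrect answers with probabilities $a<b$. If each agent reads one peer and the interaction strength is $\sqrt{a/b}$, then debate with $T$ calls has accuracy

$$1-\exp\Big(-\eta T\,\frac{(\sqrt b-\sqrt a)^2}{1-a}\Big)+o(1).$$

As the gap $b-a$ shrinks, this rate is optimal, including its leading constant, among all workflows whose wiring is fixed in advance. This covers every topology, every schedule, and every rule for judging the transcript. In the same limit, the best adaptive protocol needs exactly half as many calls. On open-ended questions it saves at most a factor of four at any gap, while isolated refinement chains need $\eta^{-\Omega(1/(b-a))}$ calls. On these questions, we also prove that no label-free round-by-round gate improves on the best constant interaction strength.

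## 1 Introduction

Multi-agent debate lets several copies of a language model revise their answers after reading one another (Du et al., 2023). Whether it deserves its cost is disputed, since its gains often disappear against sampling baselines (Choi et al., 2026; Sajjadi Mohammadabadi, 2026).

Anonymous (2027) identify a mechanism by which debate can win. In their model, a revising agent either keeps its answer or redraws it, possibly by copying a peer. Interaction then favors stable answers, and it can promote a correct answer that voting would reject. They order voting, self-refinement, and debate as the budget tends to infinity for a fixed question.

That ordering does not tell a designer how to spend a budget. It does not say how the cost grows as the correct answer becomes rare. It also compares only three methods, although the same calls could be arranged in trees, layers, or sparse networks, and a judge could read the whole transcript. We therefore ask: *among all ways of spending $T$ calls, how good is debate?*

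- **An exact accuracy law.** For a rare but stable answer, debate has accuracy $1-e^{-\kappa\eta T}+o(1)$ with an explicit rate $\kappa$. The rate does not depend on the split between agents and rounds, over a wide range. The guarantee is uniform in the number and distribution of wrong answers.
- **Optimality.** In the small-gap limit, no fixed workflow has a better rate than one-peer debate. Adaptive control gains exactly a factor of two. Isolated chains have rate zero, whatever judge is used.
- **A limit on gating.** On open-ended questions, a gate that reads the entire history and sets the interaction strength of each round cannot beat the best constant strength.

## 2 Related Work

**Debate and Test-Time Scaling.** Our revision rule is that of Anonymous (2027), the closest earlier work. Their convergence constants depend on the question, and their optimality theorem concerns a binary gate that knows the correct label. Choi et al. (2026) study a model in which debate has no drift toward the truth. Chen et al. (2024) give sufficient budgets for tournaments that use a different primitive, a pairwise comparator. Experiments show that correct minority answers are often generated and then lost (Ji et al., 2026), and that sparse random routing is cost-effective (Wang et al., 2026). We know of no earlier bound that matches debate against all fixed workflows.

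**Search for a Rare Item.** Once revision is viewed as a noisy test, the adaptive problem becomes quickest search. Lai et al. (2011) and Chandrasekaran & Karp (2014) prove that likelihood-ratio rules minimize its expected cost, and Malloy et al. (2013) bound its sample complexity. Our adaptive benchmark is a fixed-budget version of this theory, with a ladder constant of the kind used by Lorden (1977). We claim no novelty for its algorithm.

**Selection and Imitation.** Debate is a finite-population relative of the selection–mutation model of Kingman (1978). Approximating a rare type by a branching process goes back to Haldane (1927), and Orr (2000) studies an analogous tradeoff in the mutation rate. Our clusters use the additive graphical construction of Harris (1978). Celis et al. (2017) and Su et al. (2019) show that imitation learns the best bandit arm. Our main new step is a change of measure that charges all the clusters of an arbitrary workflow to one budget.

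## 3 Problem Setting

**Calls.** A question has a baseline distribution $p$ and a redraw probability $\alpha_y$ for each answer $y$. A *fresh call* returns a sample from $p$. A *revision call* takes an own answer $y$, a distribution $\mu$ of peer answers, and a strength $\rho\in[0,1]$. It returns $y'$ with probability

$$(1-\alpha_y)\mathbf 1\{y'=y\}+\alpha_y\big[(1-\rho)p_{y'}+\rho\mu_{y'}\big].\tag{1}$$

We say that this call *tests* $y$. As in the gating analysis of Anonymous (2027), $p$ and $\alpha$ do not depend on whether peers are shown. If showing peers produces strength $\bar\rho$, then showing them with probability $\rho/\bar\rho$ produces any $\rho\le\bar\rho$.

**Questions.** Fix $0<a<b<1$ and put $\Delta=b-a$. A *closed question* has finitely many answers and one correct answer $g$, with $p_g\ge\eta$, $\alpha_g\le a$, and $\alpha_y\ge b$ for all $y\ne g$.

Our converse bounds use two *needle questions*. In both, correct answers have redraw probability exactly $a$ and incorrect answers exactly $b$.

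- In the *closed needle*, $p$ is uniform on $K=1/\eta$ answers, and $g$ is uniformly random.
- In the *open needle*, every sample from $p$ is a new answer, independently correct with probability $\eta$. Its label reveals nothing about correctness. This models open-ended outputs such as proofs or programs.

**Protocols.** A *protocol* makes at most $T$ calls, taking own and peer answers from earlier outputs. A judge then selects an answer from the transcript. All choices may depend on the transcript, on $(\eta,a,b)$, and on independent randomness. The accuracy $A$ is the probability that the selected answer is correct.

A protocol is a *fixed workflow* if its wiring is chosen, possibly at random, before the first call. The wiring specifies which outputs feed each call, with their weights and the strength. The judge is unrestricted.

A protocol is *isolated* if $\rho=0$ throughout and each output serves as the own answer of at most one call. It may start, pause, and drop chains adaptively. Voting, self-refinement, and parallel self-refinement with any judge are isolated.

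**Debate.** Debate makes $N$ fresh calls, performs $T_0-1$ synchronous updates at strength $\rho$, and returns the plurality answer of the last round. Thus $T=NT_0$. In *all-to-all debate*, the protocol of Anonymous (2027), $\mu$ is the empirical distribution of the previous round. In *one-peer debate*, each update draws a new uniform permutation $\pi$, and agent $i$ is shown only the answer of agent $\pi(i)$. Both are fixed workflows.

**Rare-Answer Limit.** Unless stated otherwise, $a,b,\rho$ are fixed and

$$\eta\to0,\qquad \eta T\to x\in(0,\infty).\tag{2}$$

For debate we also assume $N,T_0\ge2$, $N/\log T_0\to\infty$, and $T_0/\log N\to\infty$. We write $\mathrm{kl}(\cdot\|\cdot)$ for Bernoulli relative entropy.

## 4 Theoretical Analysis

### 4.1 Rates and Method Comparison

**Debate Rates.** Let $\psi(v)=1-v$ for one-peer debate and $\psi(v)=e^{-v}$ for all-to-all debate. Define

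$$\kappa(\rho)=b(1-\rho)\sigma,\qquad 1-\sigma=\big(1-(1-a)\sigma\big)\,\psi(\rho b\sigma),\tag{3}$$

where $\sigma$ is the largest root in $[0,1)$. It is the survival probability of a branching process. The number of offspring is Bernoulli$(1-a)$ plus an independent Bernoulli$(\rho b)$ or Poisson$(\rho b)$ variable, respectively.

Call $\rho$ *admissible* if $2a/(a+b)<\rho<1$. Put $h(s)=\log\frac{1-(1-a)s}{1-s}$. By Lemma A.2, both rates are maximized at admissible strengths, and their maxima are

$$\kappa_{\rm one}=\frac{(\sqrt b-\sqrt a)^2}{1-a},\qquad \kappa_{\rm all}=\max_{0\le s<1}\,[bs-h(s)].\tag{4}$$

**Workflow Rate.** Define

$$\kappa_{\rm fix}=\min_{a\le c\le b}\ \frac bc\,\big[\mathrm{kl}(c\|a)+\mathrm{kl}(c\|b)\big].\tag{5}$$

**Theorem 4.1 (Call complexity and optimality of debate).**

1. *For either debate and admissible $\rho$, we have $\liminf A\ge1-e^{-\kappa(\rho)x}$ uniformly over closed questions. On both needles, $A\to1-e^{-\kappa(\rho)x}$.*
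2. *On both needles, every sequence of fixed workflows has $\limsup A\le1-e^{-\kappa_{\rm fix}x}$.*
3. *On both needles, every sequence of protocols has $\limsup A\le1-e^{-\mathrm{kl}(b\|a)x}$. There is a constant $L$ with*
$$\tfrac ab\,\mathrm{kl}(b\|a)\le L\le\min\{\mathrm{kl}(b\|a),\,4\kappa_{\rm one}\}\tag{6}$$
*such that an adaptive protocol achieves $\liminf A\ge1-e^{-Lx}$ on both needles. On the open needle, every sequence of protocols has $\limsup A\le1-e^{-Lx}$.*
4. *Without assuming (2), an isolated protocol whose accuracy stays bounded away from zero needs $T=\Omega(\eta^{-1}\log(1/\eta))$ on the closed needle. On the open needle it needs $T=\Omega(\eta^{-\gamma})$, where*
$$\gamma=\frac{\log(1-b)}{\log(1-b)-\log(1-a)}>1.$$

For a class of protocols and $\delta\in(0,1)$, let $x_\delta$ be the infimum of the $x$ at which the class achieves $\liminf A\ge1-\delta$. The required budget is then about $x_\delta/\eta$.

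**Corollary 4.2 (Sharp constants).** *On either needle, as $b\downarrow a$,*

$$x_\delta\sim C\,\frac{a(1-a)}{\Delta^2}\log\frac1\delta,$$

*with $C$ as in Table 1.*

Table 1: Leading constants in the number of calls.

| Class | $C$ |
|---|---|
| All adaptive protocols | $2$ |
| All fixed workflows | $4$ |
| One-peer debate | $4$ |
| All-to-all debate | $4+2a/(1-a)$ |
| Isolated protocols | $\infty$ |

**Interpretation.** One-peer debate keeps no statistics and ends with a plain vote. Yet for small gaps, no change of topology, schedule, or judge improves its leading cost. An improvement requires routing calls according to their outcomes, and this saves half the budget.

The loss from isolation is much larger. For $a=0.10$ and $b=0.12$, isolated chains need on the order of $\eta^{-5.6}$ calls or more on the open needle, against order $\eta^{-1}$ for debate. An isolated chain loses an answer at its first redraw, whereas a group keeps copies that can be tested again.

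### 4.2 Proof Overview

In debate, correct answers enter at rate $b(1-\rho)\eta$ per call, and each establishes a lineage with probability $\sigma$. A generating-function inequality makes this precise. Concentration then carries an established lineage to a lasting majority.

For the converse, a judge cannot recognize a rare answer after a bounded number of tests. In a fixed workflow, we therefore count the samples that would be tested many times if they were correct.

We compare the spread of each sample with a neutral system in which every answer has redraw probability $c$. The comparison costs at most $\mathrm{kl}(c\|a)$ when the sample is an own answer and at most $\mathrm{kl}(c\|b)$ when it is a peer. Neutral lineages are disjoint, so each call is charged at most once in each role, whatever the wiring. At $c=(a+b)/2$, each charge is asymptotically a quarter of $\mathrm{kl}(b\|a)$. This accounts for the factor of two.

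### 4.3 How Interaction Sets the Rate

For one-peer debate with $\rho>a/b$, (3) gives

$$\kappa(\rho)=\frac{(1-\rho)(b-a/\rho)}{1-a}.\tag{7}$$

Stronger interaction protects a correct answer once it appears, but it reduces the supply of new answers. The two effects balance at $\rho=\sqrt{a/b}$. Thus, although the equilibrium share of the most stable answer increases with $\rho$, the rate falls to zero as $\rho\uparrow1$. Tuning affects only the constant: every admissible strength achieves any fixed accuracy below one with $O(1/\eta)$ calls.

## 5 Gated Debate

Anonymous (2027) propose deciding before each round whether agents see their peers. Such a rule is adaptive, so Theorem 4.1(2) does not cover it.

**Definition 5.1 (Label-free round gate).** *Fix a finite set $\mathcal R\subset[0,1]$. In all-to-all debate, a round gate chooses the common strength $\rho_t\in\mathcal R$ of the update from round $t$ to round $t+1$. It may use the transcript through round $t$ and independent randomness.*

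**Theorem 5.2 (A constant strength is optimal).** *On the open needle, every round gate, followed by any judge, satisfies $\limsup A\le1-e^{-\kappa_{\rm all}x}$.*

**Interpretation.** A constant strength attains this bound by Theorem 4.1. A round gate acts on many young lineages at once, so it cannot favor the promising ones individually. The protocol in Theorem 4.1(3) gains its advantage by deciding separately for each answer.

## 6 Discussion and Conclusion

When a rare correct answer is distinguished by its stability, debate uses calls nearly as well as any protocol, and asymptotically as well as any fixed workflow.

These results concern the answer-level model (1) in the rare-answer limit, and we report no experiments. They count calls rather than tokens, and they do not model the exchange of arguments. The exact optimum among fixed workflows at a nonvanishing gap remains open, as does Theorem 5.2 for the closed needle.

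## References

Anonymous. No one wins forever: Rethinking voting, self-refinement, and debate of LLM agents. ICLR submission, 2027.

L. E. Celis, P. M. Krafft, and N. K. Vishnoi. A distributed learning dynamics in social groups. *PODC*, 2017.

K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

Y. Chen, X. Pan, Y. Li, B. Ding, and J. Zhou. Provable scaling laws for the test-time compute of large language models. arXiv:2411.19477, 2024.

H. K. Choi, J. Zhu, and S. Li. Debate or vote: Which yields better decisions in multi-agent large language models? *NeurIPS* 38, 2026.

Y. Du, S. Li, A. Torralba, J. B. Tenenbaum, and I. Mordatch. Improving factuality and reasoning in language models through multiagent debate. arXiv:2305.14325, 2023.

J. B. S. Haldane. A mathematical theory of natural and artificial selection, Part V. *Proc. Cambridge Philos. Soc.* 23, 1927.

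T. E. Harris. Additive set-valued Markov processes and graphical methods. *Ann. Probab.* 6, 1978.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA* 58, 1963.

J.-H. Ji et al. Candidate supply and answer selection shape the value of LLM judging in multi-agent systems. arXiv:2608.25937, 2026.

J. F. C. Kingman. A simple model for the balance between selection and mutation. *J. Appl. Probab.* 15, 1978.

L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis. Quickest search over multiple sequences. *IEEE Trans. Inf. Theory* 57, 2011.

G. Lorden. Nearly-optimal sequential tests for finitely many parameter values. *Ann. Statist.* 5, 1977.

M. L. Malloy, G. Tang, and R. D. Nowak. The sample complexity of search over multiple populations. *IEEE Trans. Inf. Theory* 59, 2013.

H. A. Orr. The rate of adaptation in asexuals. *Genetics* 155, 2000.

S. M. Sajjadi Mohammadabadi. PACE: More agents, more samples, or more thinking? arXiv:2611.17610, 2026.

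L. Su, M. Zubeldia, and N. Lynch. Collaboratively learning the best option, using bounded memory. arXiv:1802.08159; journal version, 2019.

B. Wang, Z. Li, X. Huang, and Y. Dong. Do we need complex topology control? arXiv:2609.27150, 2026.

## A Auxiliary Results

We use Theorem 4 of Hoeffding (1963): the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. In particular, the usual variance and Hoeffding bounds hold without replacement.

### A.1 Recognition requires many tests

For the converse bounds, enlarge the transcript to include the protocol's randomness and to record whether each call retained, copied, or sampled from $p$. Index answers by $j\in[K]$ on the closed needle. On the open needle, answer $j\in[T]$ is the one sampled at call $j$, if any.

Put $B=(1-a)/(1-b)>1$, and let $k_j$ be the number of tests of answer $j$. Let $\Lambda_j$ be the product, over these tests, of $B$ for each retention and $a/b$ for each redraw. Let $\mathbb P_0$ be the law under which every answer has redraw probability $b$. If $G$ is the set of correct answers, the transcript has density $\prod_{j\in G}\Lambda_j$ with respect to $\mathbb P_0$.

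**Lemma A.1.** *On either needle, the selected answer $J$ satisfies $\Pr(J\text{ is correct},\ \Lambda_J\le\lambda)\le\eta\lambda/(1-\eta)$. Hence, for every integer $M\ge1$,*

$$A\le\Pr(\text{some correct answer is tested at least }M\text{ times})+\frac{\eta B^M}{1-\eta}.\tag{8}$$

*Proof.* On the closed needle, the probability equals $\eta\sum_j\mathbb E_0[\Lambda_j;J=j,\Lambda_j\le\lambda]\le\eta\lambda$. On the open needle, the posterior probability that $j$ is correct is $\eta\Lambda_j/(1-\eta+\eta\Lambda_j)$. Finally, $k_J<M$ implies $\Lambda_J\le B^M$. □

### A.2 The rates

**Lemma A.2.** *The maxima of $\kappa(\rho)$ over $[0,1]$ are given by (4) and are attained at admissible strengths.*

*Proof.* The rates vanish for $\rho\le a/b$. Expression (7) is maximized at $\rho=\sqrt{a/b}$, which is admissible because $\sqrt{ab}<(a+b)/2$.

For all-to-all debate, (3) reads $h(\sigma)=\rho b\sigma$, so $\kappa(\rho)=b\sigma-h(\sigma)\le\kappa_{\rm all}$. The derivative

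$$h'(s)=\frac{a}{(1-s)(1-(1-a)s)}$$

increases from $a$ to infinity. Thus $bs-h(s)$ is maximized where $h'(s^\star)=b$, and $\rho^\star=h(s^\star)/(bs^\star)<1$ attains $\kappa_{\rm all}$.

Since $1/h'$ is convex, its average over $[0,s^\star]$ is at most $(1/a+1/b)/2$. By the strict Jensen inequality, the average $h(s^\star)/s^\star$ of $h'$ exceeds $2ab/(a+b)$. So $\rho^\star$ is admissible. □

Let $Z_k=\ell_1\cdots\ell_k$ be the likelihood ratio of $k$ tests of one answer, with $\ell_i\in\{B,a/b\}$ and $Z_0=1$. Write $\mathbb P^a$ and $\mathbb P^b$ for its laws under the two redraw probabilities. Under $\mathbb P^a$, $Z_k\to\infty$ almost surely. Define

$$\nu=\inf\{k\ge1:Z_k\le1\},\qquad \xi=\sup_{k\ge1}Z_k^{-1},$$

$$L=\mathbb E^a(1-\xi)_+,\qquad f(\lambda)=\mathbb E^a\big(\lambda-\max\{1,\xi\}\big)_+.$$

Then $0\le f(\lambda)\le\lambda$, the function $f$ vanishes on $[0,1]$, and $f(\lambda)/\lambda\to1$ as $\lambda\to\infty$.

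**Lemma A.3.** *For all $\lambda>0$, we have $\mathbb E^bf(\lambda\ell_1)\le f(\lambda)+L$. Moreover, $L=\mathbb P^a(\nu=\infty)/\mathbb E^b\nu$, and (6) holds.*

*Proof.* Under $\mathbb P^a$, $\xi$ has the law of $\max\{1,\tilde\xi\}/\ell_1$, where $\tilde\xi$ is an independent copy. Changing measure on $\ell_1$ gives $\mathbb E^bf(\lambda\ell_1)=\mathbb E^a(\lambda-\xi)_+$. Therefore

$$\mathbb E^bf(\lambda\ell_1)-f(\lambda)=\mathbb E^a(\min\{\lambda,1\}-\xi)_+\le L,$$

with equality for $\lambda\ge1$. Since $Z_k\ge1$ for $k<\nu$ and $f(Z_\nu)=0$,

$$L\,\mathbb E^b[\nu\wedge n]=\mathbb E^b[f(Z_n);\nu>n]=\mathbb E^a[f(Z_n)/Z_n;\nu>n]\longrightarrow\mathbb P^a(\nu=\infty).$$

This proves the formula for $L$.

Next, $\mathbb P^a(\nu=\infty)=\mathbb E^b[1-Z_\nu]$, and Wald's identity gives $\mathrm{kl}(b\|a)\,\mathbb E^b\nu=\mathbb E^b[-\log Z_\nu]$. We have $Z_\nu\in[a/b,1]$, and $-\frac ab\log z\le1-z\le-\log z$ on this interval. Hence $\frac ab\mathrm{kl}(b\|a)\le L\le\mathrm{kl}(b\|a)$.

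Finally, $\xi\ge1/B$, and $\xi<1$ implies $\nu=\infty$. Thus

$$L\le(1-1/B)(1-a/b)=\big(1+\sqrt{a/b}\big)^2\kappa_{\rm one}\le4\kappa_{\rm one}.\qquad\square$$

## B Proof of Theorem 4.1

### B.1 Debate attains its rate

Consider a closed question or the open needle, and let $\rho$ be admissible. Let $n_t$ count the agents holding a correct answer in round $t$, and let $\mathcal F_t$ be the history, including correctness. Fix $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)\rho b>a$, and put

$$\phi(s)=1-\big(1-(1-a)s\big)\psi\big((1-\varepsilon)\rho bs\big),\qquad \iota=(1-\varepsilon)b(1-\rho)\eta N.$$

**Lemma B.1.** *If $n_t\le\varepsilon N$, then for all $s\in[0,1]$,*

$$\mathbb E[(1-s)^{n_{t+1}}\mid\mathcal F_t]\le e^{-\iota s}(1-\phi(s))^{n_t}.$$

*Proof.* Write $n=n_t$. Agents update independently, conditionally on the permutation in the one-peer case. Each correct agent contributes a factor of at most $1-(1-a)s$.

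In all-to-all debate, each of the $N-n\ge(1-\varepsilon)N$ incorrect agents contributes at most $\exp(-sb[(1-\rho)\eta+\rho n/N])$. Multiplying proves the claim.

In one-peer debate, each incorrect agent contributes at most $1-sb(1-\rho)\eta$. If its peer is correct, it contributes at most $(1-sb(1-\rho)\eta)(1-\rho bs)$. Let $H$ count the incorrect agents with correct peers. It is the number of incorrect agents in a uniform sample of size $n$ without replacement, so

$$\mathbb E(1-\rho bs)^H\le\big(1-(1-n/N)\rho bs\big)^n.$$

Multiplying again proves the claim. □

**Reaching a positive fraction.** Let $\tau$ be the first round with $n_t>\varepsilon N$. Put $s_0=1/N$ and $s_{k+1}=\phi(s_k)$. Iterating Lemma B.1 backward from round $t$ gives

$$(1-1/N)^{\varepsilon N}\Pr(\tau>t)\le\mathbb E[(1-s_0)^{n_t};\tau>t]\le\exp\Big(-\iota\sum_{k=0}^{t-2}s_k\Big).$$

The map $\phi$ is increasing and strictly concave, with $\phi(0)=0$, $\phi'(0)>1$, and $\phi(1)<1$. It has a unique positive fixed point $\sigma_\varepsilon$. On $(0,(1-\varepsilon)\sigma_\varepsilon]$, the ratio $\phi(s)/s$ is at least a constant greater than one. Hence $s_k\ge(1-\varepsilon)\sigma_\varepsilon$ for all but the first $O(\log N)$ indices. Since $T_0/\log N\to\infty$, for every fixed $r$,

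$$\limsup\Pr(\tau>T_0-r)\le\exp\big(\varepsilon-(1-\varepsilon)^2b(1-\rho)\sigma_\varepsilon x\big).\tag{9}$$

**Reaching and keeping a majority.** Put $u_t=n_t/N$ and $F(u)=u[1-a+\rho(b-\Delta u)]$. This map increases on $[0,1]$, because

$$F'(u)\ge F'(1)=(1-\rho)(1-a)+\rho(1-\Delta)>0.$$

In all-to-all debate, the conditional mean of $n_{t+1}$ is at least $n_t(1-a+a\rho u_t)+(N-n_t)b\rho u_t=NF(u_t)$. In one-peer debate, its mean given the permutation is at least $(1-a+a\rho)n_t+\rho\Delta H$. This equals $NF(u_t)$ when $H$ equals its mean $n_t(1-u_t)$. Apply Hoeffding's inequality to $H$ and to the independent updates. In both cases, for every $d>0$,

$$\Pr(u_{t+1}<F(u_t)-d\mid\mathcal F_t)\le2e^{-d^2N/2}.$$

Admissibility gives a $\theta\in(1/2,1)$ such that $F(u)>u$ on $(0,\theta]$. Take $2d=\min_{[\varepsilon,\theta]}(F(u)-u)$. Outside an event of probability $2T_0e^{-d^2N/2}\to0$, every round with $u_t\ge\varepsilon$ has $u_{t+1}\ge\min\{u_t,\theta\}+d$. Then $u_t\ge\theta$ for all $t\ge\tau+\lceil1/d\rceil$.

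Use (9) and let $\varepsilon\downarrow0$, so that $\sigma_\varepsilon\to\sigma$. We obtain

$$\liminf\Pr(n_{T_0}>N/2)\ge1-e^{-\kappa(\rho)x}.\tag{10}$$

All estimates depend on the question only through $(\eta,a,b)$. This proves the uniform guarantee for closed questions.

**The vote on the open needle.** Here a correct majority may be split among several answers. The expected number of correct answers ever sampled is at most $\eta T$. With probability $1-o(1)$ there are at most $N^{1/4}$ of them, and a correct majority then gives one of them at least $N^{3/4}/2$ votes.

Suppose that an incorrect answer has $m$ holders. Its next count has mean at most $\beta m$, where $\beta=1-b(1-\rho)<1$. The variance is at most $2m$: the independent updates contribute at most $m$, and the permutation at most $m/4$.

Let $W_t$ be the sum of the squared counts of incorrect answers. Each new answer has one holder, so $W_1\le N$ and $\mathbb EW_{t+1}\le\beta^2\mathbb EW_t+3N$. Thus $\mathbb EW_{T_0}=O(N)$. By Markov's inequality, with probability $1-o(1)$ no incorrect answer has $N^{3/4}/2$ votes. So (10) also bounds the accuracy on the open needle.

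### B.2 Clusters in a fixed workflow

For each revision call $v$, draw in advance where its redraw would come from, and include this choice in the wiring. The call then has an own parent $o(v)$ and a *fallback*, which is either an earlier call $\pi(v)$ or a new sample from $p$. A call is a *source* if it is fresh or its fallback is a new sample. On either needle, the samples at the sources are independently correct with probability $\eta$.

Give each revision call an independent uniform $U_v\in[0,1]$. The call uses its fallback when $U_v$ is below the redraw probability of its own answer. Checking the four cases shows that its output is correct exactly when

$$(\text{the own answer is correct and }U_v\ge a)\ \text{ or }\ (\text{the fallback is correct and }U_v<b).\tag{11}$$

Define the *cluster* $C_j$ of a source $j$ as follows. It contains $j$ if $j$ is fresh or $U_j<b$, and otherwise it is empty. A later revision call $v$ belongs to $C_j$ exactly when

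$$(o(v)\in C_j\text{ and }U_v\ge a)\ \text{ or }\ (\pi(v)\in C_j\text{ and }U_v<b).\tag{12}$$

The second condition is false if the fallback is a new sample. Clusters depend only on the wiring and the uniforms. By (11) and induction, the calls with correct outputs are the union of the clusters whose sources have correct samples.

For a set $C$ of calls, let $R(C)=\#\{v:o(v)\in C\}$. Let $X_M=\#\{j:R(C_j)\ge M\}$ and $S_M=\mathbb EX_M$.

**Lemma B.2.** *If $\liminf_{M\to\infty}\limsup_{\eta\to0}S_M/T\le\kappa$, then $\limsup A\le1-e^{-\kappa x}$ on both needles.*

*Proof.* By Jensen's inequality, the probability that none of the sources counted by $X_M$ has a correct sample is $\mathbb E(1-\eta)^{X_M}\ge(1-\eta)^{S_M}$. The probability that at least $M$ sources have correct samples is at most $\eta T/M$.

If the first event occurs and the second does not, correct answers receive fewer than $M^2$ tests in total. By (8), for fixed $M$,

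$$A\le1-(1-\eta)^{S_M}+\eta T/M+o(1).$$

Let $\eta\to0$ and then $M\to\infty$. □

**Completion of part 1.** Consider either debate with any $\rho\in[0,1]$. Here $R(C_j)\le|C_j|$. The first round contributes at most $N=o(T)$ to $S_M$. Each later call is a source with a nonempty cluster with probability $b(1-\rho)$.

Suppose that a cluster has $m<M$ members in one round. As $N\to\infty$, its size in the next round converges in law to $\mathrm{Bin}(m,1-a)$ plus an independent $\mathrm{Bin}(m,\rho b)$ for one-peer debate, or $\mathrm{Poisson}(m\rho b)$ for all-to-all debate. The event $|C_j|\ge M$ is decided within $M$ rounds.

Thus $\limsup S_M/T$ is at most $b(1-\rho)$ times the probability that the branching process of Section 4.1 has total size at least $M$. This probability decreases to $\sigma$. Lemma B.2 gives $\limsup A\le1-e^{-\kappa(\rho)x}$. □

### B.3 All fixed workflows

**Lemma B.3.** *For every fixed workflow, every $c\in[a,b]$, and every $M\ge2$,*

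$$\Big(1-\frac1M\Big)S_M\le\frac bc\,T\Big[\mathrm{kl}(c\|a)+\mathrm{kl}(c\|b)+\frac{\log M}M\Big].$$

*Proof.* Condition on the wiring. Define *neutral clusters* $\tilde C_j$ by replacing both $a$ and $b$ by $c$ throughout the definition of $C_j$. Each call now either starts its own cluster or inherits membership from exactly one parent. The neutral clusters are therefore disjoint.

Let $P_j$ and $Q_j$ be the laws of $C_j$ and $\tilde C_j$, each conditioned to be nonempty. Put $w_j=\Pr(\tilde C_j\ne\emptyset)\in\{c,1\}$, so that $\Pr(C_j\ne\emptyset)\le(b/c)w_j$. With $R'(C)=\#\{v:\pi(v)\in C\}$, disjointness gives

$$\sum_jw_j\,\mathbb E_{Q_j}R\le T,\qquad\sum_jw_j\,\mathbb E_{Q_j}R'\le T.\tag{13}$$

Reveal the membership of the calls after $j$ in order. By (12), the conditional probability that $v$ joins is as follows.

| Parents in the cluster | Under $P_j$ | Under $Q_j$ |
|---|---|---|
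| Only $o(v)$ | $1-a$ | $1-c$ |
| Only $\pi(v)$ | $b$ | $c$ |
| Both | $1$ | $1$ |
| Neither | $0$ | $0$ |

The chain rule for relative entropy yields

$$\mathrm{KL}(Q_j\|P_j)\le\mathrm{kl}(c\|a)\,\mathbb E_{Q_j}R+\mathrm{kl}(c\|b)\,\mathbb E_{Q_j}R'.\tag{14}$$

Apply the variational inequality $\mathrm{KL}(Q\|P)\ge\mathbb E_Q\varphi-\log\mathbb E_Pe^\varphi$ with $\varphi=-(\log M)\mathbf 1\{R\ge M\}$. Using $-\log(1-z)\ge z$ and Markov's inequality, we get

$$\Big(1-\frac1M\Big)P_j(R\ge M)\le\mathrm{KL}(Q_j\|P_j)+\frac{\log M}M\,\mathbb E_{Q_j}R.$$

Multiply by $(b/c)w_j$, sum over the sources, and use (13) and (14). □

Lemmas B.2 and B.3 prove part 2.

### B.4 Adaptive protocols

**Upper bound on the open needle.** Fix $M$ and put $Y_j=\Lambda_j\mathbf 1\{k_j<M\}\in[0,B^M]$. The probability that no correct answer receives $M$ tests is $\mathbb E_0\prod_{j\le T}(1-\eta+\eta Y_j)$. By Jensen's inequality, this is at least

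$$\exp\Big(-\eta\sum_j\mathbb E_0[1-Y_j]-O_M(\eta^2T)\Big).$$

Let $\Lambda_j^M$ be the likelihood ratio of the first $\min\{k_j,M\}$ tests of $j$. It has mean one under $\mathbb P_0$ by optional stopping, so $\mathbb E_0[1-Y_j]=\mathbb E_0[\Lambda_j^M;k_j\ge M]$. Together with (8), this gives

$$A\le1-e^{-\eta S'_M}+o(1),\qquad S'_M:=\sum_j\mathbb E_0[\Lambda_j^M;k_j\ge M].\tag{15}$$

By Lemma A.3, each test raises the expectation of $f$ by at most $L$, so $\mathbb E_0f(\Lambda_j^M)\le L\,\mathbb E_0k_j$. Drawing the first $M$ test outcomes of $j$ in advance also gives

$$\mathbb E_0[\Lambda_j^M-f(\Lambda_j^M);k_j\ge M]\le\mathbb E^b[Z_M-f(Z_M)]=\mathbb E^a[1-f(Z_M)/Z_M]=:\varepsilon_M.$$

Bounded convergence gives $\varepsilon_M\to0$. Since $\sum_jk_j\le T$, we have $S'_M\le(L+\varepsilon_M)T$. Hence $\limsup A\le1-e^{-Lx}\le1-e^{-\mathrm{kl}(b\|a)x}$.

**Upper bound on the closed needle.** Let $P$ be the joint law of $g$ and the transcript. Under $Q$, let the transcript follow $\mathbb P_0$ and let $g$ be independent and uniform. Then $\mathbb E_Qk_g\le\eta T$, and $\mathrm{KL}(Q\|P)=\mathrm{kl}(b\|a)\,\mathbb E_Qk_g$.

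Put $q=Q(k_g<M)\ge1-\eta T/M$. With $H_2$ denoting binary entropy, data processing gives

$$-q\log P(k_g<M)-H_2(q)\le\mathrm{kl}(b\|a)\,\eta T.$$

Use (8), let $\eta\to0$, and then let $M\to\infty$. This gives $\limsup A\le1-e^{-\mathrm{kl}(b\|a)x}$.

**Attainment.** We use the rule of Lai et al. (2011). Take a fresh candidate and repeatedly resubmit it as the own answer, with $\rho=0$. Compute $Z_k$ by counting each changed output as a redraw. At time $\nu$, discard the candidate and replace it by the changed output just produced. When the budget ends, return the current candidate.

On the open needle, the change probabilities are $a$ and $b$. On the closed needle they are $a(1-\eta)$ and $b(1-\eta)$. For small $\eta$, the increments of $\log Z_k$ are bounded, and their means are bounded away from zero. So $\Pr(k<\nu<\infty)$ decays exponentially in $k$, uniformly in $\eta$. In particular, the mean cost of an incorrect candidate tends to $\mathbb E^b\nu$, and its variance is bounded.

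Let $n=\lfloor(1-\varepsilon)T/\mathbb E^b\nu\rfloor$. With probability $1-o(1)$, the first $n$ incorrect candidates use at most $(1-\varepsilon/2)T$ calls. Correct candidates discarded in the meantime use $O(1)$ calls in expectation.

Each incorrect candidate is followed by a correct one with probability at least $\eta$. By monotonicity in the change probability, that candidate is never discarded with probability at least $\mathbb P^a(\nu=\infty)$. Therefore

$$A\ge1-\big(1-\eta\,\mathbb P^a(\nu=\infty)\big)^n-o(1)\longrightarrow1-e^{-(1-\varepsilon)Lx}.$$

Letting $\varepsilon\downarrow0$ proves part 3. □

### B.5 Isolated protocols and the constants

On the open needle, an isolated protocol never tests an answer again after its first redraw. A correct answer is thus retained at least $m$ times with probability at most $(1-a)^m$. Otherwise its likelihood ratio is at most $B^m$. Lemma A.1 gives

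$$A\le\eta T(1-a)^m+\frac{\eta B^m}{1-\eta}.$$

On the closed needle, each sample of $g$ starts a run of at most $1/a$ tests in expectation. Thus $\mathbb Ek_g\le\eta T/a$, and (8) gives

$$A\le\frac{\eta T}{am}+\frac{\eta B^m}{1-\eta}.$$

Suppose that $A\ge A_0>0$. Choose the largest $m$ for which the last term is at most $A_0/2$. Then $m=\log(1/\eta)/\log B+O(1)$ and $(1-a)^m=\Theta(\eta^{\gamma-1})$. This proves part 4. □

*Proof of Corollary 4.2.* As $b\downarrow a$, (6) gives $L\sim\mathrm{kl}(b\|a)\sim\Delta^2/(2a(1-a))$.

Parts 1 and 2 imply $\kappa_{\rm one}\le\kappa_{\rm fix}$. Both $\kappa_{\rm one}$ and the expression in (5) at $c=(a+b)/2$ are asymptotic to $\Delta^2/(4a(1-a))$, and hence so is $\kappa_{\rm fix}$.

Finally, $h$ is convex and $h(s)=as+a(2-a)s^2/2+O(s^3)$, so $\kappa_{\rm all}\sim\Delta^2/(2a(2-a))$. A rate $\kappa$ corresponds to $x_\delta=\kappa^{-1}\log(1/\delta)$. Part 4 gives the last row of the table. □

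## C Proofs for Gated Debate

*Proof of Theorem 5.2.* By (15), it suffices to bound $S'_M$. We work under $\mathbb P_0$.

**Reduction to deterministic schedules.** Generate each agent's update from an independent triple: a Bernoulli$(b)$ redraw indicator, a uniform variable that is compared with the strength, and a uniform peer index. Order the tests within a round by agent index.

Fix $2\le t\le T_0-M$ and a deterministic schedule $r=(r_{t-1},\dots,r_{t+M-1})\in\mathcal R^{M+1}$. Let $G_t(r)$ be the sum of $\Lambda_j^M\mathbf 1\{k_j\ge M\}$ over the answers first sampled in round $t$, when this schedule is used.

An answer is tested in every update for as long as it is held. After $M$ updates it has either disappeared or received $M$ tests. Under $\mathbb P_0$, redraws do not depend on the answers held. So $G_t(r)$ is a function of $r$ and $(M+1)N$ triples alone. The contribution of round $t$ to $S'_M$ is $\mathbb E_0G_t(\rho_{t-1},\dots,\rho_{t+M-1})$.

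Changing one triple alters at most one test outcome, and it reassigns one call and its descendants from one answer to another. At most three terms of $G_t(r)$ change, and each lies in $[0,B^M]$. The Efron–Stein inequality gives $\operatorname{Var}G_t(r)=O_M(N)$. Since there are only finitely many schedules,

$$\mathbb E_0\max_r\big|G_t(r)-\mathbb E_0G_t(r)\big|=O_{M,\mathcal R}(\sqrt N).$$

By a change of measure, $\mathbb E_0G_t(r)$ equals $Nb(1-r_{t-1})$ times the probability that a new answer receives $M$ tests when it alone has redraw probability $a$.

As in Section B.2, this probability converges as $N\to\infty$, uniformly in $t$ and $r$. Its limit $q_M(r)$ is the probability that a branching process has at least $M$ individuals in generations $t,\dots,t+M-1$. The process starts with one individual in generation $t$, and its offspring law in generation $i$ is Bernoulli$(1-a)$ plus Poisson$(br_i)$.

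The omitted rounds contribute at most $(M+1)N=o(T)$. Hence

$$S'_M\le N\,\mathbb E_0\sum_{t=2}^{T_0-M}b(1-\rho_{t-1})\,q_M(\rho_{t-1},\dots,\rho_{t+M-1})+o(T).\tag{16}$$

**A bound for every schedule.** Fix $\varepsilon>0$ and any numerical sequence $\rho_1,\dots,\rho_{T_0-1}$. Define $s_{T_0}=0$ and

$$1-s_{t-1}=e^{-\varepsilon}\big(1-(1-a)s_t\big)e^{-b\rho_{t-1}s_t}.$$

Then $1-s_t=\mathbb Ee^{-\varepsilon V_t}$, where $V_t$ is the total size of generations $t,\dots,T_0-1$ of the branching process started in generation $t$. The factor $q_M$ in the $t$-th term of (16) is therefore at most $s_t/(1-e^{-\varepsilon M})$.

Taking logarithms in the recursion gives

$$b(1-\rho_{t-1})s_t=\big[bs_t-h(s_t)\big]+\varepsilon+\log\frac{1-s_{t-1}}{1-s_t}.$$

The bracket is at most $\kappa_{\rm all}$. Over $t=2,\dots,T_0$, the logarithms telescope to $\log(1-s_1)\le0$. Thus

$$\sum_{t=2}^{T_0}b(1-\rho_{t-1})s_t\le T_0(\kappa_{\rm all}+\varepsilon).$$

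This holds for every sequence, so it holds for the one chosen by the gate. By (16),

$$\limsup\frac{S'_M}T\le\frac{\kappa_{\rm all}+\varepsilon}{1-e^{-\varepsilon M}}.$$

Insert this in (15), let $M\to\infty$, and then let $\varepsilon\downarrow0$. □
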